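# Asymptotically Exact Exponential Estimates for Linear Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the estimate $|x(t)|\le\gamma e^{-\alpha t}\|\phi\|$ for linear time-invariant systems with a pointwise and a uniformly distributed delay of the same length. The Wirtinger-based criterion of Barreau, Seuret and Gouaisbaut is extended to a family of LMIs built on a maximum of quadratic Lyapunov–Krasovskii functionals. For every $\alpha\ge0$ below the exact decay rate, these LMIs certify every $\gamma$ above the smallest valid one. The best single quadratic functional can miss that value by an unbounded factor. Let $\Lambda$ bound the data, the growth of the fundamental matrix and the inverse decay margin. LMIs of size polynomial in the dimension, $\Lambda$ and $1/\varepsilon$ come within a factor $\sqrt{\pi/2}+\varepsilon$ of the best $\gamma$ for the uniform norm, and within a factor $3$ when the norm also involves $\dot\phi$. Unless P = NP, no polynomial-time method guarantees a constant factor below $\sqrt{\pi/2}$ for either norm.

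## 1. Introduction

An exponential estimate for a time-delay system carries two numbers. The decay rate $\alpha$ describes the long-term behaviour. The overshoot $\gamma$ bounds the transient, and so decides whether state constraints are respected. Barreau et al. (2017) obtained both numbers from LMIs, using the Wirtinger-based inequality of Seuret and Gouaisbaut (2013), and remarked that $\gamma$ could be optimized. Their condition is only sufficient.

Three lines of work bear on its conservatism. The first refines the functional and the integral inequalities. It includes the estimates of Mondié and Kharitonov (2005), Xu et al. (2006) and Hien and Trinh (2016), and the Bessel–Legendre hierarchy of Seuret and Gouaisbaut (2015). For one pointwise delay, Bajodek et al. (2022) proved that this hierarchy detects every stable system. After the substitution $z=e^{\alpha t}x$, it therefore approaches the exact decay rate. This convergence says nothing about the quality of $\gamma$.

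The second line uses functionals of complete type, which give an estimate for every stable system (Kharitonov and Hinrichsen, 2004). Like the first, it bounds the trajectory by one quadratic functional. Section 6 shows that this alone can cost an arbitrarily large factor in $\gamma$.

The third line studies peaks directly. Without delay, Chesi and Shen (2020) give convergent LMI bounds, and the loss caused by quadratic functions is studied in arXiv:2612.44172. With delay, Miller et al. (2023) bound finite-horizon peaks by a moment hierarchy and leave its exactness as a conjecture. For finite-horizon peak-to-peak gains in discrete time, Juditsky et al. (2021) obtain bounds that are tight within $\sqrt{\pi/2}$.

The aim here is a criterion that contains the theorem of Barreau et al. (2017) and is asymptotically exact for the pair $(\alpha,\gamma)$. We know of no earlier LMI criterion for delay systems with this exactness, or with a system-independent bound on the loss in $\gamma$. Three ingredients are borrowed: piecewise affine kernels (Gu, 1997), maxima of quadratic forms coupled by the S-procedure (Goebel et al., 2006), and the little Grothendieck inequality (Grothendieck, 1953; Rietz, 1974; Nesterov, 1998).

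Section 2 sets up the problem. Section 3 gives the LMIs, and Section 4 proves their necessity with a bound on their size. Section 5 shows that the factor $\sqrt{\pi/2}$ cannot be lowered in polynomial time unless P = NP. Section 6 compares the criterion with earlier ones.

**Notations.** The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $|\cdot|_F$ is the Frobenius norm. $\mathbb S^n$ is the set of symmetric $n\times n$ matrices. We write $\mathrm{He}(X)=X+X^\top$, $|v|_R^2=v^\top Rv$, and $x_t(s)=x(t+s)$ for $s\in[-h,0]$. Integrals without limits are taken over $[-h,0]$.

## 2. Problem Statement

### 2.1 System data

Let $h>0$ and $A,A_d,A_D\in\mathbb R^{n\times n}$. Consider

$$\dot x(t)=Ax(t)+A_dx(t-h)+A_D\int_{-h}^0x_t(s)\,ds,\qquad x_0=\phi. \tag{1}$$

The solution is denoted by $x(t;\phi)$. Initial functions are Lipschitz and are measured in one of the norms

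$$\|\phi\|_h=\operatorname*{ess\,sup}_{[-h,0]}|\phi|,\qquad \|\phi\|_W=\max\{\|\phi\|_h,\|\dot\phi\|_h\}.$$

The second is the norm of Barreau et al. (2017). The symbol $\star$ stands for $h$ or $W$.

**Definition 1.** System (1) is *$(\alpha,\gamma)$-stable* for the norm $\star$ if $|x(t;\phi)|\le\gamma e^{-\alpha t}\|\phi\|_\star$ for all $t\ge0$ and all $\phi$. For a nonzero $C\in\mathbb R^{r\times n}$, the *exact overshoot* of the output $Cx$ is

$$\gamma_\star(\alpha,C)=\sup\{e^{\alpha t}|Cx(t;\phi)|:\ t\ge0,\ \|\phi\|_\star\le1\}.$$

We put $\gamma_\star(\alpha)=\gamma_\star(\alpha,I_n)$.

By mollification, restricting to differentiable $\phi$ does not change these numbers. Constant initial functions show that $\gamma_\star(\alpha,C)\ge|C|$.

The fundamental matrix $K$ is defined by $K(t)=0$ for $t<0$, $K(0)=I_n$, and

$$\dot K(t)=K(t)A+K(t-h)A_d+\int_{t-h}^tK(u)\,du\,A_D\qquad\text{for a.e. }t>0. \tag{2}$$

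We use two classical facts (Hale and Verduyn Lunel, 1993; Kharitonov, 2013). The first is the Cauchy formula

$$x(t;\phi)=K(t)\phi(0)+\int\Big(K(t-h-s)A_d+\int_{t-h-s}^tK(u)\,du\,A_D\Big)\phi(s)\,ds. \tag{3}$$

For the second, let $-\alpha^*$ be the largest real part of a characteristic root, so that $\alpha^*$ is the exact decay rate. Then $e^{\alpha t}K(t)$ is bounded for every $\alpha<\alpha^*$.

**Definition 2.** A number $\Lambda$ is *admissible* for $\alpha\ge0$ if

$$\Lambda\ge\max\{2,h,\alpha,e^{\alpha h},|A|,|A_d|,|A_D|\},\qquad |K(t)|\le\Lambda e^{-(\alpha+1/\Lambda)t}\quad\forall t\ge0.$$

An admissible $\Lambda$ exists whenever $0\le\alpha<\alpha^*$. It enters the size bounds but not the LMIs.

### 2.2 Preliminary Results

The first lemma is Bessel's inequality for two orthogonal functions. Applied to a derivative, it is the Wirtinger-based inequality of Seuret and Gouaisbaut (2013).

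**Lemma 1.** Let $\Delta$ be an interval of length $d$, and let $p$ be the affine function increasing from $-1$ to $1$ on $\Delta$. For $R\succeq0$ and $f\in L^2(\Delta)$,

$$\int_\Delta|f|_R^2\ \ge\ \frac1d\Big|\int_\Delta f\Big|_R^2+\frac3d\Big|\int_\Delta pf\Big|_R^2,$$

with equality if $f$ is affine.

Fix $N\ge1$ and set $d=h/N$ and $s_j=-jd$. For $1\le i\le N$, let $\Delta_i=(s_i,s_{i-1})$, and let $p_i$ be the corresponding function of Lemma 1. To a function $\phi$ associate

$$a_0=\phi(0),\quad a_{N+1}=\phi(-h),\quad a_i=\frac1d\int_{\Delta_i}\phi,\quad b_i=\frac1d\int_{\Delta_i}p_i\phi\qquad(1\le i\le N).$$

Stack these vectors as $\xi=(a_0,\dots,a_{N+1},b_1,\dots,b_N)$, and write $a=(a_0,\dots,a_N)$ and $\bar a=\frac1N\sum_{i=1}^Na_i$. Matrices will be defined by their action on $\xi$. Let

$$E_0\xi=a_0,\qquad E_i\xi=(a_i,\sqrt3\,b_i),\qquad E_{N+i}\xi=\frac{a_{i-1}-a_i}{d}\qquad(1\le i\le N),$$

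and let $J_h=\{0,\dots,N\}$ and $J_W=\{0,\dots,2N\}$. Lemma 1 gives $|E_i\xi|\le\|\phi\|_h$ for $i\le N$. Also, $a_{i-1}-a_i$ is an average of increments of $\phi$ over distances at most $d$. Hence

$$|E_i\xi|\le\|\phi\|_\star\qquad(i\in J_\star). \tag{4}$$

Let $\psi_0,\dots,\psi_N$ be the hat functions of the grid, and set $\mathcal Ia=\sum_{j=0}^Na_j\psi_j$. Define

$$\kappa_r=\sqrt{\frac\pi r}\,\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac r2)},\qquad \theta_h(r)=\kappa_r,\qquad \theta_W(r)=\begin{cases}1,&r=1,\\ \kappa_r\min\{1+\frac h2,\ 2.38\},&r\ge2.\end{cases}$$

Then $\theta_h(1)=\theta_W(1)=1$. For every $r$, we have $1\le\theta_h(r)<\sqrt{\pi/2}$ and $1\le\theta_W(r)<2.99$.

The next lemma bounds the loss in the S-procedure for the constraints (4). It is proved in Appendix A.

**Lemma 2.** Let $N$ be even and $d\le1/10$. Let $T$ have $r$ rows and satisfy $|Ta|\le\|\mathcal Ia\|_\star$ for all $a$. Then there are $\sigma_i\ge0$ such that

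$$|Ta|^2\le\sum_{i\in J_\star}\sigma_i|E_i\xi|^2\quad\forall\xi,\qquad\sum_{i\in J_\star}\sigma_i\le\theta_\star(r)^2.$$

## 3. Exponential Stability

The moments $m_j=\int\psi_j\phi$ depend linearly on $\xi$:

$$m_j=\tfrac d2(a_j-b_j)+\tfrac d2(a_{j+1}+b_{j+1}),$$

where the first term is omitted for $j=0$ and the second for $j=N$. Define

$$\begin{aligned}
F_0\xi&=(F_3\xi,\ a_0-a_1,\ \dots,\ a_N-a_{N+1}), & F_1\xi&=(a_0,m_0,\dots,m_N),\\
F_2\xi&=(a_0-a_{N+1},\ a_0+a_{N+1}-2\bar a), & F_3\xi&=Aa_0+A_da_{N+1}+hA_D\bar a,\\
F_4\xi&=a_0-\bar a, & \Xi&=\textstyle\int(s+h)e^{-2\alpha s}ds.
\end{aligned}$$

For $R,S,U\in\mathbb S^n$, put $\tilde R=\mathrm{diag}(R,3R)$ and $Q(S)=d\sum_{i=1}^NE_i^\top\mathrm{diag}(S,S)E_i$. Let $\bar S$ be the symmetric matrix with $\xi^\top\bar S\xi=|a_0|^2_{S+hU}-e^{-2\alpha h}|a_{N+1}|_S^2$. Finally, set

$$\Phi(P)=\mathrm{He}\big(F_1^\top P(F_0+\alpha F_1)\big)+\bar S+h^2F_3^\top RF_3-e^{-2\alpha h}\big(F_2^\top\tilde RF_2+Q(U)\big).$$

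**Theorem 1.** Let $\alpha,\gamma,\lambda\ge0$, integers $N\ge1$ and $M\ge0$, and $C\in\mathbb R^{r\times n}$ be given. Suppose that there exist matrices $P_0,\dots,P_M\in\mathbb S^{(N+2)n}$, matrices $R,S,U\succeq0$ with $R=0$ if $\star=h$, and scalars $\sigma_{ki}\ge0$, such that

$$F_1^\top P_0F_1+e^{-2\alpha h}Q(S)+\frac{h^3}{\Xi}F_4^\top RF_4\ \succeq\ E_0^\top C^\top CE_0, \tag{5}$$

and, for $k=0,\dots,M$, with $P_{M+1}=P_M$,

$$\Phi(P_k)\ \preceq\ \lambda F_1^\top(P_{k+1}-P_k)F_1, \tag{6}$$

$$F_1^\top P_kF_1\ \preceq\ \sum_{i\in J_\star}\sigma_{ki}E_i^\top E_i, \tag{7}$$

$$\sum_{i\in J_\star}\sigma_{ki}+h|S|+\frac{h^2}2|U|+\frac{h^3}2|R|\ \le\ \gamma^2. \tag{8}$$

Then $|Cx(t;\phi)|\le\gamma e^{-\alpha t}\|\phi\|_\star$ for all $t\ge0$ and all $\phi$.

**Proof.** Consider the functionals

$$V_k(\phi)=(F_1\xi)^\top P_kF_1\xi+\int e^{2\alpha s}\Big(|\phi(s)|^2_{S+(s+h)U}+h(s+h)|\dot\phi(s)|_R^2\Big)ds.$$

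*Part 1: Decrease of the maximum.* Let $\xi$ be associated with $x_t$, and put $\bar x=F_1\xi$. Integration by parts gives $\dot m_j=a_j-a_{j+1}$, so $\dot{\bar x}=F_0\xi$. The functions $t\mapsto V_k(x_t)$ are locally Lipschitz, and almost everywhere

$$\dot V_k+2\alpha V_k=2\bar x^\top P_k(\dot{\bar x}+\alpha\bar x)+\xi^\top\bar S\xi+h^2|\dot x(t)|_R^2-\int e^{2\alpha s}\big(|x_t(s)|_U^2+h|\dot x_t(s)|_R^2\big)ds.$$

Use $e^{2\alpha s}\ge e^{-2\alpha h}$, and apply Lemma 1 to $x_t$ on each $\Delta_i$ and to $\dot x_t$ on $[-h,0]$. The right-hand side is then at most $\xi^\top\Phi(P_k)\xi$. By (6), the functions $v_k(t)=e^{2\alpha t}V_k(x_t)$ satisfy

$$\dot v_k\le\lambda(v_{k+1}-v_k),\qquad v_{M+1}=v_M.$$

The function $v=\max_kv_k$ is locally Lipschitz. At almost every $t$, we have $\dot v=\dot v_k$ for an index $k$ attaining the maximum. For that index $v_{k+1}\le v_k$. Hence $v$ is nonincreasing.

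*Part 2: Exponential estimate.* Since $\int(s+h)\dot\phi\,ds=hF_4\xi$, the Cauchy–Schwarz inequality gives

$$h^2|F_4\xi|_R^2\le\Xi\int(s+h)e^{2\alpha s}|\dot\phi|_R^2\,ds.$$

This is the Bessel-like inequality of Barreau et al. (2017). With Lemma 1 and (5), it yields $V_0(\phi)\ge|C\phi(0)|^2$. By (4), (7) and (8), $V_k(\phi)\le\gamma^2\|\phi\|_\star^2$ for every $k$. Therefore

$$e^{2\alpha t}|Cx(t)|^2\le v_0(t)\le v(t)\le v(0)\le\gamma^2\|\phi\|_\star^2.\qquad\square$$

**Remark 1.** The norms in (8) are largest eigenvalues, so minimizing $\gamma^2$ is a semidefinite program. Only $V_0$ has to dominate the output, and each $V_k$ has its own multipliers. In the next section, $V_k$ will approximate the squared, exponentially weighted output $k/\lambda$ time units ahead.

**Remark 2.** Condition (6) is convex in $(A,A_d,A_D)$. Imposing it at the vertices of a polytope proves the estimate for matrices varying measurably in that polytope. Necessity is claimed only for constant, known matrices.

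## 4. Necessity of the Conditions

For an integer $\ell\ge2$, the *LMIs of level $\ell$* are (5)–(8) with

$$N=2\lceil h\rceil\ell^5,\qquad M=\ell^6,\qquad\lambda=\ell^5.$$

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $0\le\alpha<\alpha^*$, let $\Lambda$ be admissible for $\alpha$, let $0<\varepsilon\le1$, and let $C\ne0$ have $r$ rows. For every $\ell\ge\Lambda^c/\varepsilon$, the LMIs of level $\ell$ are feasible with $R=0$ and

$$\gamma=\big(\theta_\star(r)+\varepsilon\big)\,\gamma_\star(\alpha,C).$$

In particular, the factor is $1+\varepsilon$ for a scalar output. For $C=I_n$ it is at most $\sqrt{\pi/2}+\varepsilon$ in the norm $\|\cdot\|_h$, and less than $3$ in the norm $\|\cdot\|_W$ when $\varepsilon\le0.01$.

In this section and in Appendix B, $\eta=1/\ell$, so $d\le\eta^5$. The symbol $O(X)$ denotes a quantity of norm at most $\Lambda^{c'}X$, with $c'$ an absolute constant. Since $\Lambda\ge2$, this absorbs numerical factors.

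For any vector $\xi$, let $\phi_\xi$ be the function equal to $a_i+3b_ip_i$ on $\Delta_i$. Its cell averages and first moments are the $a_i$ and $b_i$. Define the seminorm

$$\|\xi\|^2=|a_0|^2+\int|\phi_\xi|^2=|E_0\xi|^2+d\sum_{i=1}^N|E_i\xi|^2. \tag{9}$$

The proof uses a smooth approximate predictor, constructed in Appendix B.

**Lemma 3.** Let $\Lambda$ be admissible for $\alpha$. There are matrix functions $L(\tau)$ and $T(\tau)$, $\tau\ge0$, with $n$ rows and with $L$ smooth, such that $y(\tau)=L(\tau)F_1\xi$ satisfies the following for every $\xi$:

- **(a)** $y^{(j)}(\tau)=O(\eta^{-2j}e^{-\tau/\Lambda}\|\xi\|)$ for $j=0,1,2$;
- **(b)** $L(\tau)(F_0+\alpha F_1)\xi=y'(\tau)+O(\eta e^{-\tau/\Lambda}\|\xi\|)$;
- **(c)** $y(0)=a_0+O(\eta\|\xi\|)$;
- **(d)** $y(\tau)=T(\tau)a+O(\eta\|\xi\|)$, and $|CT(\tau)a|\le\gamma_\star(\alpha,C)\|\mathcal Ia\|_\star$.

**Proof of Theorem 2.** By homogeneity, assume $|C|=1$.

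*Part 1: A strictly decreasing functional.* Set

$$\omega=2+h+2\alpha+2|A|+2e^{2\alpha h}\big(|A_d|^2+h|A_D|^2\big),\qquad P_*=\mathrm{diag}(I_n,0)+\omega\int_0^\infty L^\top L\,d\tau.$$

Note that $\omega=O(1)$. Let $\Phi_*$ be the matrix $\Phi(P_*)$ for $S=U=I_n$ and $R=0$. Then

$$\begin{aligned}\xi^\top\Phi_*\xi={}&2a_0^\top(F_3\xi+\alpha a_0)+(1+h)|a_0|^2-e^{-2\alpha h}\Big(|a_{N+1}|^2+\int|\phi_\xi|^2\Big)\\&+2\omega\int_0^\infty y^\top L(F_0+\alpha F_1)\xi\,d\tau.\end{aligned}$$

We have $|h\bar a|^2\le h\int|\phi_\xi|^2$. Young's inequality therefore bounds the first line by

$$(\omega-1)|a_0|^2-\tfrac12e^{-2\alpha h}\Big(|a_{N+1}|^2+\int|\phi_\xi|^2\Big).$$

By (a) and (b), the second line is $-\omega|y(0)|^2+O(\eta\|\xi\|^2)$. By (c), this equals $-\omega|a_0|^2+O(\eta\|\xi\|^2)$. Since $\eta\le\Lambda^{-c}$, for $c$ large enough

$$\xi^\top\Phi_*\xi\le-\tfrac14e^{-2\alpha h}\big(\|\xi\|^2+|a_{N+1}|^2\big). \tag{10}$$

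*Part 2: Conditions (5) and (6).* Put $\tau_k=k/\lambda$. For a number $\beta>0$ fixed below, choose

$$P_k=L(\tau_k)^\top C^\top CL(\tau_k)+\beta P_*\quad(0\le k\le M),\qquad S=U=\beta I_n,\qquad R=0.$$

Let $q(\tau)=|Cy(\tau)|^2$. By (a) and (b),

$$\xi^\top\Phi(P_k)\xi=q'(\tau_k)+O(\eta\|\xi\|^2)+\beta\,\xi^\top\Phi_*\xi.$$

By (a), $q''=O(\eta^{-4}\|\xi\|^2)$. Since $\lambda=\eta^{-5}$, Taylor's formula gives

$$q'(\tau_k)=\lambda\big(q(\tau_{k+1})-q(\tau_k)\big)+O(\eta\|\xi\|^2)\qquad(k<M).$$

For $k=M$, we have $\tau_M=\ell$ and $e^{-2\ell/\Lambda}\le\Lambda^3\eta^3$. So (a) gives $q'(\tau_M)=O(\eta\|\xi\|^2)$. In both cases,

$$\xi^\top\big[\Phi(P_k)-\lambda F_1^\top(P_{k+1}-P_k)F_1\big]\xi=O(\eta\|\xi\|^2)+\beta\,\xi^\top\Phi_*\xi. \tag{11}$$

By (c), $q(0)=|Ca_0|^2+O(\eta\|\xi\|^2)$. The left side of (5) minus its right side, evaluated at $\xi$, is therefore at least

$$\beta e^{-2\alpha h}\|\xi\|^2+O(\eta\|\xi\|^2). \tag{12}$$

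The error terms in (11) and (12) do not depend on $\beta$. Take $\beta=\Lambda^{c_0}\eta$ with a large enough absolute constant $c_0$. Then (10)–(12) give (5) and (6), and $\beta=O(\eta)$.

*Part 3: Conditions (7) and (8).* By (a) and (d),

$$\xi^\top F_1^\top P_kF_1\xi=|CT(\tau_k)a|^2+O(\eta\|\xi\|^2).$$

Apply Lemma 2 to $CT(\tau_k)/\gamma_\star(\alpha,C)$ to obtain multipliers for the first term. By (9), the error term is covered by adding $O(\eta)$ to $\sigma_{k0}$ and $O(\eta d)$ to each of $\sigma_{k1},\dots,\sigma_{kN}$. This proves (7), and the left side of (8) is at most

$$\theta_\star(r)^2\gamma_\star(\alpha,C)^2+O(\eta).$$

For $c$ large enough, the last term is at most $\varepsilon$. Since $\theta_\star(r)\ge1$ and $\gamma_\star(\alpha,C)\ge1$, condition (8) follows. $\square$

Using several scalar outputs removes the factor $\theta_\star$. Call a pair $(\alpha,\gamma)$ *certified* if there are finitely many matrices $C_j$, with $|x|\le\max_j|C_jx|$ on $\mathbb R^n$, such that the LMIs of some level are feasible for each $C_j$. By Theorem 1, system (1) is then $(\alpha,\gamma)$-stable.

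**Corollary 1.** The following hold for either norm.

1. If $0\le\alpha<\alpha^*$, the infimum of the certified values of $\gamma$ equals $\gamma_\star(\alpha)$. For $0<\varepsilon\le1$, the value $(1+\varepsilon)^2\gamma_\star(\alpha)$ is certified at every level $\ell\ge\Lambda^c/\varepsilon$, using at most $(1+2/\sqrt\varepsilon)^n$ outputs.
2. If $\alpha>0$, system (1) is $(\alpha,\gamma)$-stable if and only if every pair $(\alpha',\gamma')$ with $0\le\alpha'<\alpha$ and $\gamma'>\gamma$ is certified.

**Proof.** The unit sphere has a $\sqrt\varepsilon$-net $\{v_j\}$ with at most $(1+2/\sqrt\varepsilon)^n$ points. Every unit vector $x$ satisfies $v_j^\top x\ge1-\varepsilon/2\ge1/(1+\varepsilon)$ for some $j$. Take $C_j=(1+\varepsilon)v_j^\top$. Then $\gamma_\star(\alpha,C_j)\le(1+\varepsilon)\gamma_\star(\alpha)$, and Theorem 2 with $r=1$ proves the first statement.

Suppose that (1) is $(\alpha,\gamma)$-stable. Every characteristic root produces a smooth exponential solution, so $\alpha\le\alpha^*$. Thus $\alpha'<\alpha^*$ and $\gamma_\star(\alpha')\le\gamma<\gamma'$, and the first statement applies. The converse follows from Theorem 1 by letting $\alpha'\to\alpha$ and $\gamma'\to\gamma$. $\square$

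**Remark 3.** Fix $R=0$. The solution built in Theorem 2 has entries $O(1)$. After increasing $c_0$, and the multipliers by a total of $O(\eta)$, all remaining constraints hold with margin at least $\eta d$. Here the block $a_{N+1}$, which does not occur in (5) and (7), is deleted from those two LMIs. For $\alpha=0$ and rational data, the ellipsoid method (Grötschel et al., 1988) therefore attains the factor of Theorem 2 in time polynomial in $\ell$ and in the length of the data.

## 5. Optimality of the Factor

Corollary 1 uses a number of outputs exponential in $n$, while Theorem 2 with $C=I_n$ loses a constant factor. This section shows that such a loss is unavoidable in polynomial time unless P = NP.

For a matrix $B$ with $m$ columns, let $\nu(B)=\max_{z\in[-1,1]^m}|Bz|$. This is the norm of $B^\top$ from $\ell_2$ to $\ell_1$. Briët et al. (2017, Theorem 1.3) proved that approximating it within any constant factor smaller than $\sqrt{\pi/2}$ is NP-hard.

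**Theorem 3.** Fix $\star\in\{h,W\}$ and $1\le\theta<\sqrt{\pi/2}$. Given rational $h$, $A$ and $A_d$, with $A_D=0$, it is NP-hard to compute a number $\gamma$ such that

$$\gamma_\star(0)\le\gamma\le\theta\,\gamma_\star(0).$$

This remains true for the systems for which $\Lambda=n^5$ is admissible for $\alpha=0$.

On this class of systems, Theorem 2 and Remark 3 achieve the factor $\sqrt{\pi/2}+\varepsilon$ in polynomial time for the norm $\|\cdot\|_h$. The constant is thus sharp for that norm.

**Proof.** Let $B\in\mathbb Q^{p\times m}$ have columns $B_i$, and scale it so that its largest entry has modulus $1$. Then $\nu=\nu(B)\ge1$. For a fixed integer $k\ge2$, set

$$q=16mk,\qquad h=2mq,\qquad g=5hk,\qquad j_i=(2i-1)q\quad(1\le i\le m).$$

Consider the system with state $(u,w_1,\dots,w_h,y)$, of dimension $n=1+h+p$, given by

$$\begin{aligned}\dot u&=-u, & \dot w_1&=-w_1+g\,u(t-h),\\ \dot w_j&=-w_j+w_{j-1}\quad(2\le j\le h),\qquad & \dot y&=-y+g\sum_{i=1}^mB_iw_{j_i-1}.\end{aligned}$$

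Let $f_j(t)=t^{j-1}e^{-t}/(j-1)!$ for $t\ge0$, and $f_j(t)=0$ for $t<0$. This probability density has mean and variance $j$. Moreover, $f_i*f_j=f_{i+j}$ and $\sum_jf_j\le1$.

*Part 1: Upper bound.* Let $\|\phi\|_h\le1$. Then $|u|\le1$ on $[-h,\infty)$, and

$$w_j(t)=\sum_{l\le j}f_{j-l+1}(t)w_l(0)+g\int_0^tf_j(s)u(t-s-h)\,ds.$$

Hence $|w_j|\le1+g$, and then $|y|\le1+g(1+g)\nu$. It follows that

$$\gamma_h(0)\le2+\sqrt h(1+g)+g\nu+g^2\nu\le g^2\nu+5g\nu\sqrt h\le(1+1/k)\,g^2\nu.$$

*Part 2: Lower bound.* Choose $z\in\{-1,1\}^m$ with $|Bz|=\nu$. The intervals $[j_i-q,j_i+q]$ tile $[0,h]$. Let all components of $\phi$ vanish except the first, defined by

$$u(-s)=z_i\min\{1,\ q-|s-j_i|\}\qquad\text{for }|s-j_i|\le q.$$

Then $\|\phi\|_W\le1$ and $y(h)=g^2Bz'$, where $z_i'=\int_0^hf_{j_i}(s)u(-s)\,ds$. Chebyshev's inequality gives

$$|z_i'-z_i|\le\frac{2j_i}{(q-1)^2}\le\frac{16m}q=\frac1k.$$

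Thus $|Bz'|\ge(1-1/k)\nu$, and

$$(1-1/k)\,g^2\nu\le\gamma_W(0)\le\gamma_h(0)\le(1+1/k)\,g^2\nu. \tag{13}$$

*Part 3: Admissibility.* Every entry of $K(t)$ is a combination of at most $m$ functions $f_j(t)$ or $f_j(t-h)$, with $j\le h+1$ and coefficients of modulus at most $g^2$. For $\delta=n^{-5}\le1/(h+1)$,

$$e^{\delta t}f_j(t)=(1-\delta)^{1-j}f_j\big((1-\delta)t\big)\le e,\qquad e^{\delta h}\le e.$$

Therefore $|K(t)|\le8nmg^2e^{-\delta t}$. Since $h=32m^2k$, we have $8mg^2=200mk^2h^2\le h^4\le n^4$. Also $|A|,|A_d|\le ng\le n^3$. So $\Lambda=n^5$ is admissible.

The system is constructed in polynomial time. By (13), a number $\gamma$ as in the statement determines $\nu$ within the factor $\theta(k+1)/(k-1)$. For a large enough fixed $k$, this factor is below $\sqrt{\pi/2}$. $\square$

## 6. Examples and Comparisons

### 6.1 The Wirtinger-based theorem

Theorem 1 of Barreau et al. (2017) has variables $P\in\mathbb S^{2n}$, $R,S\succ0$, $\beta_1>0$ and a slack matrix. Take $N=1$, and write $\zeta=(a_0,ha_1)$ and $\zeta'=(F_3\xi,\ a_0-a_2)$. The slack term vanishes when $\dot x=F_3\xi$, so the two LMIs of that theorem imply, for all $\xi$,

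$$\zeta^\top P\zeta+he^{-2\alpha h}|a_1|_S^2+\frac{h^3}\Xi|a_0-a_1|_R^2\ge\beta_1|a_0|^2,$$

$$2\zeta^\top P(\zeta'+\alpha\zeta)+|a_0|_S^2-e^{-2\alpha h}|a_2|_S^2+h^2|F_3\xi|_R^2-e^{-2\alpha h}|F_2\xi|_{\tilde R}^2\le0.$$

Its conclusion is $(\alpha,\gamma)$-stability for $\|\cdot\|_W$, with

$$\gamma^2=\beta_1^{-1}\Big((1+h^2)\rho+h|S|+\frac{h^3}2|R|\Big).$$

Here $\rho$ is the largest eigenvalue of $P$. It is replaced by $0$ if negative, as the upper bound in that proof requires.

**Proposition 1.** Every pair $(\alpha,\gamma)$ obtained in this way satisfies Theorem 1 with $N=1$, $M=0$, $C=I_n$ and $\star=W$.

**Proof.** Divide the variables by $\beta_1$, so that $\beta_1=1$. Let $D(a_0,m_0,m_1)=(a_0,m_0+m_1)$. Then $DF_1\xi=\zeta$ and $DF_0\xi=\zeta'$. With $P_0=D^\top PD$ and $U=0$, the two inequalities above give (5) and (6). The multipliers $\sigma_{00}=\rho$, $\sigma_{01}=h^2\rho$ and $\sigma_{02}=0$ give (7) and (8). $\square$

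### 6.2 Arbitrary quadratic functionals

Consider the scalar system

$$\dot x(t)=-2x(t)+x(t-h),\qquad h\ge\pi. \tag{14}$$

Let $\alpha_0>0$ solve $\alpha_0+e^{\alpha_0h}=2$. The function $e^{-\alpha_0t}$ is a solution of (14) and is at least $1$ on $[-h,0]$. Since (14) preserves order, $|x(t;\phi)|\le e^{-\alpha_0t}\|\phi\|_h$. Hence $\alpha^*=\alpha_0$, and

$$\gamma_h(\alpha)=\gamma_W(\alpha)=1\qquad(0\le\alpha\le\alpha^*).$$

By Theorem 2, every $\gamma>1$ is certified for every $\alpha\in[0,\alpha^*)$.

**Proposition 2.** Let $V_0,\dots,V_M$ be any quadratic forms on $C^1[-h,0]$. Suppose that the solutions of (14) satisfy

$$|x(t;\phi)|^2\le\max_kV_k(\phi)\le\gamma^2\|\phi\|_W^2\qquad\forall t\ge0,\ \forall\phi.$$

Then

$$\gamma\ge\frac25\sqrt{\frac{\lfloor h/\pi\rfloor}{M+1}}.$$

**Proof.** For $1\le j\le\lfloor h/\pi\rfloor$, let $\phi_j(s)=\sin^2(s+h)$ when $(j-1)\pi\le s+h\le j\pi$, and $\phi_j(s)=0$ otherwise. These functions are $C^1$, and any signed sum of distinct ones has $W$-norm at most $1$. For $0\le u\le\pi$, direct integration gives

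$$x\big((j-1)\pi+u;\phi_j\big)=\tfrac14-\tfrac18\big(\cos2u+\sin2u+e^{-2u}\big).$$

At $u=5\pi/8$ this exceeds $2/5$. So for each $j$ there is a $k$ with $V_k(\phi_j)\ge4/25$. Some index $k$ serves a set $\mathcal J$ of at least $\lfloor h/\pi\rfloor/(M+1)$ values of $j$. Averaging over independent random signs $z_j$,

$$\gamma^2\ge\mathbb E\,V_k\Big(\sum_{j\in\mathcal J}z_j\phi_j\Big)=\sum_{j\in\mathcal J}V_k(\phi_j)\ge\frac4{25}\,\#\mathcal J.\qquad\square$$

The case $M=0$ covers every argument of the form

$$\beta_1|x(t)|^2\le V(x_t)\le e^{-2\alpha t}V(\phi)\le\beta_2e^{-2\alpha t}\|\phi\|_\star^2$$

with $V$ quadratic. This includes Wirtinger-based and weighted functionals, the Bessel–Legendre hierarchy at every order, and functionals of complete type. All of them give $\gamma\ge\frac25\sqrt{\lfloor h/\pi\rfloor}$ on (14), although the exact value is $1$. The proposition also shows that no fixed $M$ could suffice in Theorem 2.

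The order $\sqrt h$ is exact for one quadratic functional. Indeed, for $0\le\alpha\le\alpha^*$, the functional $V=\phi(0)^2+e^{\alpha h}\int e^{2\alpha s}\phi^2$ satisfies $\dot V+2\alpha V\le2(\alpha+e^{\alpha h}-2)x(t)^2\le0$. It gives $\gamma\le\sqrt{1+2h}$.

## 7. Conclusion

A chain of coupled quadratic functionals extends the Wirtinger-based criterion to LMIs that approach both the decay rate and the overshoot of system (1). LMIs of size polynomial in $n$ and $\Lambda$ lose only a universal factor in the overshoot. For the uniform norm, that factor is optimal unless P = NP.

For the norm $\|\cdot\|_W$, the best polynomial-time factor is only located between $\sqrt{\pi/2}$ and $3$. The size bounds have not been optimized, and they grow without limit as $\alpha\to\alpha^*$. Numerical performance at small $N$ and $M$, and the design of controllers and observers, are not addressed here.

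## Appendix A. Grothendieck-like Inequality

This appendix proves Lemma 2. Part 1 is a block form of the classical Gaussian proof of the little Grothendieck inequality. For the dimension-dependent constant, see also Briët et al. (2010).

*Part 1: Independent constraints.* Suppose that $|\sum_iT_iz_i|\le\max_i|z_i|$ for all vectors $z_i\in\mathbb R^n$, where each $T_i$ has $r$ rows. Equivalently, $\sum_i|T_i^\top v|\le|v|$ for all $v\in\mathbb R^r$. We claim that there are $\sigma_i\ge0$ with

$$\Big|\sum_iT_iz_i\Big|^2\le\sum_i\sigma_i|z_i|^2,\qquad\sum_i\sigma_i\le\kappa_r^2. \tag{15}$$

Let $g$ be a standard Gaussian vector. The function $(t_j)\mapsto\mathbb E(\sum_jt_jg_j^2)^{1/2}$ is concave and symmetric on the simplex. It is therefore smallest at a vertex and largest at the centre. By the singular value decomposition, a matrix $B$ with $k$ rows satisfies

$$|B|_F\le\sqrt{\pi/2}\;\mathbb E|Bg|\le\kappa_k|B|_F. \tag{16}$$

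Let $T$ be the block row formed by the $T_i$. By semidefinite duality,

$$\min\Big\{\sum_i\sigma_i:\ \mathrm{diag}(\sigma_iI_n)\succeq T^\top T\Big\}=\max\big\{\mathrm{tr}(TXT^\top):\ X\succeq0,\ \mathrm{tr}X_{ii}=1\big\}.$$

Both values are attained, because both programs are strictly feasible. Write an optimal $X$ as $YY^\top$. The block rows $Y_i$ then satisfy $|Y_i|_F=1$. Choose $B$ with $r$ rows and $|B|_F=1$ such that $|TY|_F=\mathrm{tr}(B^\top TY)$. By (16),

$$|TY|_F\le\sum_i|T_i^\top B|_F\le\sqrt{\pi/2}\;\mathbb E\sum_i|T_i^\top Bg|\le\sqrt{\pi/2}\;\mathbb E|Bg|\le\kappa_r.$$

This proves (15). Since $\|\mathcal Ia\|_h=\max_i|a_i|$ and $|a_i|\le|E_i\xi|$, Lemma 2 follows for $\star=h$.

*Part 2: The norm $\|\cdot\|_W$.* Equip $(\mathbb R^n)^{2N+1}$ with the maximum of the Euclidean norms of its blocks. The map

$$\iota a=\Big(a_0,\dots,a_N,\ \frac{a_0-a_1}d,\dots,\frac{a_{N-1}-a_N}d\Big)$$

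is an isometry for the norm $\|\mathcal Ia\|_W$. If $T=\tilde T\iota$ and $\tilde T$ has norm at most $\rho$, then Part 1 gives the required multipliers with sum at most $(\rho\kappa_r)^2$. For $r=1$, the Hahn–Banach theorem gives $\rho=1$.

For $r\ge2$, take $\tilde T=T\Pi$, where $\Pi$ is a linear left inverse of $\iota$. It remains to construct two such maps, of norms at most $1+h/2$ and $2.38$.

Let $(u_0,\dots,u_N,v_1,\dots,v_N)$ have all blocks of norm at most $1$. Extend $u$ and $v$ to $2N$-periodic sequences with $u_{-j}=u_j$ and $v_{1-i}=-v_i$. Define $G_0=0$ and $G_{i-1}-G_i=dv_i$ for $i\in\mathbb Z$. If $(u,v)=\iota a$, then $u_j-G_j$ is constant on $\mathbb Z$. Hence each of the formulas

$$\Pi_j=G_j+u_{N/2}-G_{N/2},\qquad\qquad \Pi_j=G_j+\frac1{2m+1}\sum_{|l|\le m}(u_{j+l}-G_{j+l}),$$

for $0\le j\le N$, defines a left inverse of $\iota$. The first has norm at most $1+h/2$. For the second, put $w=(2m+1)d$. Then

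$$|\Pi_j|\le1+\frac{dm(m+1)}{2m+1}\le1+\frac w4,$$

$$\Big|\frac{\Pi_{j-1}-\Pi_j}d\Big|=\Big|v_j-\frac1{2m+1}\sum_{|l|\le m}v_{j+l}+\frac{u_{j-1-m}-u_{j+m}}w\Big|\le2+\frac2w.$$

Since $d\le1/10$, the integer $m$ can be chosen so that $5.3\le w\le5.5$. Both bounds are then below $2.38$. $\square$

## Appendix B. Approximate Predictor

This appendix proves Lemma 3. Fix once and for all a smooth probability density $\varrho$ supported in $(0,1)$. Put $\mu=\eta^2$ and $\varrho_\mu(u)=\mu^{-1}\varrho(u/\mu)$, and define

$$Z(t)=\int_0^\mu\varrho_\mu(u)K(t+u)\,du,\qquad H(\tau,s)=Z(\tau-h-s)A_d+\int_{\tau-h-s}^\tau Z(u)\,du\,A_D.$$

The function $Z$ is smooth on $\mathbb R$, vanishes for $t\le-\mu$, and satisfies (2) for $t\ge0$. Consequently, for $\tau\ge0$ and $s\in[-h,0]$,

$$H(\tau,0)=\dot Z(\tau)-Z(\tau)A,\qquad H(\tau,-h)=Z(\tau)A_d,\qquad(\partial_\tau+\partial_s)H=Z(\tau)A_D. \tag{17}$$

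Derivatives of $Z$ can be moved onto $\varrho_\mu$, and $e^{(\alpha+1/\Lambda)h}\le e\Lambda$. So every derivative of total order $j\le2$ of $Z(\tau)$ or of $H(\tau,s)$ is

$$O\big(\mu^{-j}e^{-(\alpha+1/\Lambda)\tau}\big). \tag{18}$$

Let $\hat H(\tau,s)=\sum_jH(\tau,s_j)\psi_j(s)$, and set

$$L(\tau)=e^{\alpha\tau}\begin{bmatrix}Z(\tau)&H(\tau,s_0)&\cdots&H(\tau,s_N)\end{bmatrix}.$$

Then $L$ decays exponentially, and

$$y(\tau)=e^{\alpha\tau}\Big(Z(\tau)a_0+\int\hat H(\tau,s)\phi_\xi(s)\,ds\Big).$$

*Proof of (a).* This follows from (18) and the Cauchy–Schwarz inequality.

*Proof of (b).* Summation by parts gives

$$\sum_{j=0}^NH(\tau,s_j)(a_j-a_{j+1})=H(\tau,0)a_0-H(\tau,-h)a_{N+1}-\int\partial_s\hat H\,\phi_\xi\,ds.$$

Add $Z(\tau)F_3\xi$ and use (17). The terms in $a_{N+1}$ cancel, and we obtain

$$L(\tau)(F_0+\alpha F_1)\xi-y'(\tau)=e^{\alpha\tau}\int(\partial_\tau+\partial_s)(H-\hat H)\,\phi_\xi\,ds.$$

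On each cell, $|\partial_\tau(H-\hat H)|\le d\sup_s|\partial_s\partial_\tau H|$ and $|\partial_s(H-\hat H)|\le d\sup_s|\partial_s^2H|$. Since $d\mu^{-2}\le\eta$, (b) follows from (18).

*Proof of (c).* By (2), $Z(0)=I_n+O(\mu)$. The term $Z(-h-s)A_d$ of $H(0,s)$ is $O(1)$ and vanishes for $s\ge-h+\mu$. The other term of $H(0,s)$ is $O(\mu)$. So $H(0,\cdot)$ has $L^2$ norm $O(\sqrt\mu)=O(\eta)$. Finally, $\hat H(0,s)-H(0,s)=O(d/\mu)=O(\eta)$.

*Proof of (d).* Define

$$T(\tau)a=e^{\alpha\tau}\int_0^\mu\varrho_\mu(u)\,x(\tau+u;\mathcal Ia)\,du.$$

The bound on $|CT(\tau)a|$ follows from Definition 1 and $\alpha\ge0$. By (3),

$$T(\tau)a=e^{\alpha\tau}\Big(Z(\tau)a_0+\int H(\tau,s)\,\mathcal Ia(s)\,ds\Big).$$

Compare the integrals in $y(\tau)$ and $T(\tau)a$ with $\Sigma=d\sum_{i=1}^NH(\tau,s_i)a_i$. Since $\int_{\Delta_i}\phi_\xi=da_i$, (18) gives

$$e^{\alpha\tau}\Big(\int\hat H\phi_\xi-\Sigma\Big)=O\Big(\frac d\mu\|\xi\|\Big).$$

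The integral of $\psi_j$ is $d$ for $0<j<N$ and $d/2$ for $j\in\{0,N\}$. Hence

$$e^{\alpha\tau}\Big(\int H\,\mathcal Ia-\Sigma\Big)=O\Big(\frac{d^2}\mu\sum_{j=1}^{N-1}|a_j|+d|a_0|+d|a_N|\Big)=O\Big(\Big(\frac d\mu+\sqrt d\Big)\|\xi\|\Big).$$

Both $d/\mu$ and $\sqrt d$ are at most $\eta$, which proves (d). $\square$
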